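\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Huno}{\mathcal{H}^1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Exponential lower bounds for dislocation energies]{Sharp exponential lower bounds for dislocation energies in perforated planar bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In isotropic plane strain, the energy of Volterra defects carried by $N$ traction-free holes is governed by a positive definite cell matrix. We quantify this positivity for smooth bounded bodies with holes of arbitrary shape. If screw dislocations of strengths $\beta$ store normalized energy $S$, then parallel edge dislocations of the same strengths store at least $c_\beta\exp(-\pi T/(2S))$, where $T$ is an explicit function of $\beta$. For the sum over two orthogonal directions, $\pi/2$ becomes $\pi/3$. For small $S$, bodies with hinges attain both bounds up to a factor depending only on $\beta$. For a single dislocation among $N$ holes, the optimum is found up to absolute constants. For one hole we also find the optimal growth of all three eigenvalues of the cell matrix, both for general holes and for circular cores.
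\end{abstract}

\maketitle

\section{Introduction}
A multiply connected elastic body can be stressed without being loaded. Michell \cite{Michell} wrote down the loop conditions that exclude such states in the plane, and Volterra \cite{Volterra} classified the distortions that produce them. In the core radius approach, dislocations and disclinations are modeled as Volterra distortions of a body from which small disks have been removed \cite{CL,CDLM}.

Cesana, Fabbrini, and Morandotti \cite{CFM} reduced the equilibrium of a body with $N$ such cores to a quadratic problem in $\R^{3N}$. Its matrix $\M$ is built from biharmonic cell problems and depends only on the geometry. The reduction was extended to piecewise smooth domains, and implemented numerically, in \cite{FCLM}. Since $\M$ is positive definite, every nontrivial distortion stores some energy. These results do not say how small that energy can be.

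In this paper we answer this question by comparison with the antiplane problem on the same body. The latter is scalar and conformally invariant, so it is an elementary measure of how well the material is connected around its holes. Let $K_D(b)$ be the energy of edge dislocations with Burgers vectors $b=(b^1,\dots,b^N)$ in a body $D$. Let $S_D(\beta)$ be the energy of screw dislocations with strengths $\beta\in\R^N\setminus\{0\}$. Both are normalized in Section~\ref{sec:prel} so as to contain no elastic moduli. Put $\beta^0\coloneqq-(\beta^1+\dots+\beta^N)$ and
\begin{equation}\label{eq:T}
T(\beta)\coloneqq\sum_{j=1}^NP_j^2,\qquad P_j\coloneqq\text{the sum of the $j$ largest of }\beta^0,\beta^1,\dots,\beta^N.
\end{equation}
Our main result, Theorem~\ref{thm:main}, implies that for every unit vector $e$ and all small $s>0$,
\begin{equation}\label{eq:intro}
\begin{aligned}
\inf\{K_D(\beta e):S_D(\beta)\ge s\}&\asymp\exp\Big(-\frac{\pi T(\beta)}{2s}\Big),\\
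\inf\{K_D(\beta e)+K_D(\beta e^\perp):S_D(\beta)\ge s\}&\asymp\exp\Big(-\frac{\pi T(\beta)}{3s}\Big).
\end{aligned}
\end{equation}
The infima run over all smooth bounded bodies with $N$ holes of any shape, and the implied constants depend only on $\beta$. For one unit dislocation and $N-1$ holes without defects, the infima are comparable to $Ne^{-\pi N/(2s)}$ and $Ne^{-\pi N/(3s)}$, with absolute constants.

The numbers $2$ and $3$ count hinges. A ligament of width $\delta$ between two crack tips has bending stiffness of order $\delta^2$, but it adds only about $\frac2\pi\log\frac1\delta$ to the antiplane compliance. One hinge relaxes a disclination, two relax a dislocation with a given direction, and three relax every distortion. We prove that no geometry does better. For one hole of unit diameter, Theorem~\ref{thm:ring} states this for the whole cell matrix: its $k$-th largest eigenvalue is at most $Ce^{\pi\kappa/k}$, where $\kappa$ is the conformal capacity. For a circular core, which is the setting of \cite{CFM} with $N=1$, the bound is $Ce^{\pi\kappa/(2k)}$. For large $\kappa$, all six bounds are attained up to constants.

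Edge and screw energies have long been compared for small cores. There they differ by the factor $1/(1-\nu)$ to leading logarithmic order \cite{HL}; see \cite{CL,DGP,CDLM} for rigorous asymptotics of the edge energy in a fixed domain. As a by-product, we show that this rule holds in every smooth body with an additive error that does not depend on the geometry. In the theory of composites, elastic moduli are bounded in terms of conductivity by cross-property inequalities \cite{BM,GT}. For porous media these bound the stiffness from above, and our elementary upper bound in \eqref{eq:comparison} is of that type. The fact that a narrow neck weakens bending much more than conduction is familiar from continuum percolation \cite{FHS}. We are not aware of an earlier lower bound for $K_D$ in terms of $S_D$ that holds for all shapes. Our tools from function theory are classical: the length--area method \cite{Ahlfors}, Beurling's projection theorem \cite{GM}, and the decomposition of a domain into rings of closed trajectories \cite{Strebel}.

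Section~\ref{sec:prel} defines the energies and decomposes a body into rings. Section~\ref{sec:main} contains the theorems, the lower bounds, and the examples. Three auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}
We write $\Pi(w_1,w_2)\coloneqq(w_2,-w_1)$. Integrals with no domain are over $\R^2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, which may change from line to line.

\subsection{Edge and screw energies}
A \emph{body with $N$ holes} is a bounded connected open set $D\subset\R^2$ whose complement has $N+1$ components, none of them a point. These are the unbounded component $V^0$ and the holes $V^1,\dots,V^N$. The body is \emph{smooth} if it is bounded by $N+1$ disjoint smooth Jordan curves.

Let $\A(D)$ be the space of $v\in C_c^\infty(\R^2)$ that agree near each $V^i$ with an affine function $a^i$, where $a^0=0$. Let $\A_0(D)$ be the subspace in which all the $a^i$ are constant. For $b\in(\R^2)^N$ and $\beta\in\R^N$ we set
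\begin{align}
\M(a^1,\dots,a^N)&\coloneqq\inf\Big\{\int|\nabla^2v|^2\ud x: v\in\A(D),\ v=a^i\text{ near }V^i\Big\},\notag\\
K_D(b)&\coloneqq\sup_{v\in\A(D)}\Big\{2\sum_{i=1}^N\langle\nabla a^i,\Pi b^i\rangle-\int|\nabla^2v|^2\ud x\Big\},\label{eq:K}\\
S_D(\beta)&\coloneqq\sup_{v\in\A_0(D)}\Big\{2\sum_{i=1}^Na^i\beta^i-\int|\nabla v|^2\ud x\Big\}.\label{eq:S}
\end{align}
Integration by parts gives $\int|\nabla^2v|^2\ud x=\int(\Delta v)^2\ud x$ on $\A(D)$.

For smooth $D$, the $H^2$ closure of $\A(D)$ consists of the $H^2$ functions that vanish on $V^0$ and are affine on each hole. For circular cores this is the class of Airy potentials used in \cite{CDLM,CFM}, and $\M$ is the quadratic form of the cell matrix. We identify $\M$ with its matrix in the coordinates $(a^i(0),\nabla a^i)$. Then
\[
K_D(b)=\langle\M^{-1}\Phi,\Phi\rangle,\qquad \Phi=(0,\Pi b^1,\dots,0,\Pi b^N).
\]
By \cite[Proposition 3.2]{CFM}, the stored plane strain energy is $\frac{G}{1-\nu}K_D(b)$, where $G$ is the shear modulus and $\nu$ is Poisson's ratio. We use the same complementary energy principle for holes of any shape. Its antiplane counterpart is \eqref{eq:S}, and the stored energy of screw dislocations is $\frac G2S_D(\beta)$.

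For $I\subset\{1,\dots,N\}$ we write $b_I\coloneqq\sum_{i\in I}b^i$ and $\|b\|\coloneqq\max_I|b_I|$, and likewise for $\beta$. The operations $\Pi b$, $\langle b,e\rangle$, and $\beta e$ act on each index $i$ separately. The Cartesian components of $b$ are $b_1,b_2\in\R^N$, and $S_D(b)\coloneqq S_D(b_1)+S_D(b_2)$.

\subsection{Rings}
A \emph{ring} $R$ is a body with one hole. Its \emph{modulus} is $m(R)\coloneqq S_R(1)$ and its \emph{capacity} is $\kappa\coloneqq1/m(R)$. These quantities and $K_R$ are invariant under translations and dilations. The \emph{potential} $h$ of a smooth ring is the Lipschitz function that is harmonic in $R$, equals $1$ on $V^1$, and vanishes on $V^0$. It satisfies $\int|\nabla h|^2\ud x=\kappa$. Since $R$ is conformally a round annulus, the level sets of $h$ in $R$ are smooth Jordan curves separating $V^1$ from $V^0$.

Optimizing over multiples of a test function in \eqref{eq:K} gives
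\begin{equation}\label{eq:dual}
K_R(b)\ge\frac{\langle\nabla a,\Pi b\rangle^2}{\M(a)}\qquad\text{for every affine }a\ne0.
\end{equation}
Suppose that $R_1,\dots,R_n$ are disjoint rings in a body $D$, and that $R_l$ encloses exactly the holes with indices in $I_l$. Adding test functions gives
\begin{equation}\label{eq:super}
K_D(b)\ge\sum_lK_{R_l}(b_{I_l}),\qquad S_D(\beta)\ge\sum_l\beta_{I_l}^2\,m(R_l).
\end{equation}

\subsection{Level curves of the antiplane stress function}\label{sec:levels}
Let $D$ be smooth and $\beta\neq0$. The supremum in \eqref{eq:S} is attained, in the $H^1$ closure of $\A_0(D)$, by a Lipschitz function $w$. It is harmonic in $D$ and equals a constant $c^i$ on each $V^i$. With $n$ the outer normal to $D$,
\[
\int_{\partial V^i}\partial_nw\ud\Huno=\beta^i\quad(i=0,\dots,N),\qquad\int|\nabla w|^2\ud x=S_D(\beta).
\]
Call $t$ \emph{regular} if it is neither one of the $c^i$ nor a critical value of $w|_D$. Almost every $t$ is regular, and then $\{w=t\}$ is a finite union of smooth Jordan curves in $D$. The \emph{type} of such a curve is the set $I$ of indices of the holes it encloses. Let $J_I$ be the open set of regular levels at which type $I$ occurs.

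\begin{lemma}\label{lem:rings}
\begin{enumerate}
\item[(i)] Every type that occurs has $\beta_I\ne0$. At most $2N-1$ types occur, and at most $N$ if $\beta=(1,0,\dots,0)$.
\item[(ii)] Two distinct curves of type $I$ lie at distinct levels $t,t'$, and they bound a smooth ring in $D$ of modulus $|t-t'|/|\beta_I|$. Rings of different types are disjoint.
\item[(iii)] For every $\eta\in(0,1)$ one can choose one such ring $R_I$ of each type so that $\sum_I\beta_I^2m(R_I)\ge(1-\eta)S_D(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a curve $\Gamma$ of type $I$ the normal derivative of $w$ does not vanish. The divergence theorem therefore gives $|\beta_I|=\int_\Gamma|\nabla w|\ud\Huno>0$. Distinct curves are disjoint, so any two types are nested or disjoint. A family of nonempty subsets of $\{1,\dots,N\}$ with this property has at most $2N-1$ members. If $\beta=(1,0,\dots,0)$, all types contain $1$ and so form a chain. This proves (i).

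Two curves of the same type are nested, and no hole lies between them. In the ring they bound, $w$ is a nonconstant affine function of the potential, with flux $|\beta_I|$. This gives $t\ne t'$ and the value of the modulus. Every point of this ring lies on a component of a level set of $w$ that is a Jordan curve enclosing exactly the holes in $I$. Hence rings of different types are disjoint, which proves (ii).

By (ii) and the coarea formula, $S_D(\beta)=\sum_I|\beta_I|\,|J_I|$. To obtain (iii), choose $t,t'\in J_I$ with $|t-t'|\ge(1-\eta)|J_I|$.
\end{proof}

\section{Main results}\label{sec:main}
We first state the result for dislocations in a body with any number of holes.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,m_0>0$ with the following properties. Let $N\ge1$ and $\beta\in\R^N\setminus\{0\}$, let $T=T(\beta)$ be as in \eqref{eq:T}, and let $e$ be a unit vector.
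\begin{enumerate}
\item[(I)] There is $c_\beta>0$, depending only on $\beta$, such that for every smooth body $D$ with $N$ holes and every $b$ with $\langle b,e\rangle=\beta$,
\begin{equation}\label{eq:lower}
\begin{aligned}
K_D(b)&\ge c_\beta\exp\Big(-\frac{\pi T}{2S_D(\beta)}\Big),\\
K_D(b)+K_D(\Pi b)&\ge c_\beta\exp\Big(-\frac{\pi T}{3S_D(\beta)}\Big).
\end{aligned}
\end{equation}
If $\beta=(1,0,\dots,0)$, then $T=N$ and $c_\beta$ can be replaced by $c\,(N+S_D(\beta))$.
\item[(II)] For every $m\in(0,m_0]$ there are smooth bodies $D_2,D_3$ with $N$ holes such that $S_{D_k}(\beta)\ge mT$ for $k=2,3$, and
\[
K_{D_2}(\beta e)\le CTe^{-\pi/(2m)},\qquad K_{D_3}(\beta e)+K_{D_3}(\beta\Pi e)\le CTe^{-\pi/(3m)}.
\]
\item[(III)] For every smooth body $D$ with $N$ holes and every $b\in(\R^2)^N$,
\begin{equation}\label{eq:comparison}
K_D(b)+K_D(\Pi b)\le S_D(b),\qquad\big|K_D(b)-\tfrac12S_D(b)\big|\le8(2N-1)\|b\|^2.
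\end{equation}
\end{enumerate}
\end{theorem}

For one hole we can also include disclinations, and treat circular cores separately.

\begin{theorem}\label{thm:ring}
Consider smooth rings normalized by $0\in V^1$ and $\diam V^1=1$. Let $\kappa$ be the capacity, let $\mu_1\ge\mu_2\ge\mu_3$ be the eigenvalues of $\M$, and let $k\in\{1,2,3\}$.
\begin{enumerate}
\item[(I)] Every such ring satisfies $\mu_k\le Ce^{\pi\kappa/k}$. If $V^1$ is a disk, then $\mu_k\le Ce^{\pi\kappa/(2k)}$.
\item[(II)] For every $\bar\kappa\ge1/m_0$ there is such a ring with $\kappa\le\bar\kappa$ and $\mu_k\ge ce^{\pi\bar\kappa/k}$. There is also one whose hole is a disk, with $\kappa\le\bar\kappa$ and $\mu_k\ge ce^{\pi\bar\kappa/(2k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ring}]
The proof is divided among the propositions below. The central estimate is Proposition~\ref{prop:hinge}. It gives Theorem~\ref{thm:ring}(I) in Proposition~\ref{prop:one}, and Theorem~\ref{thm:main}(I) in Propositions~\ref{prop:single} and~\ref{prop:general}. Theorem~\ref{thm:main}(III) is Proposition~\ref{prop:comparison}. Part (II) of both theorems is Proposition~\ref{prop:examples}.
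\end{proof}

\begin{remark}
We record two consequences.
\begin{enumerate}
\item The equality $K_D=\frac12S_D$ is the classical ratio $1/(1-\nu)$ between the stored energies. The order $N\|b\|^2$ of the error in \eqref{eq:comparison} is optimal. Indeed, take $\beta=(1,0,\dots,0)$ in Theorem~\ref{thm:main}(II), and fix $m$ so small that $Ce^{-\pi/(2m)}\le m/4$. Then $\frac12S_{D_2}(\beta)-K_{D_2}(\beta e)\ge mN/4$.
\item Cell matrices satisfy constraints beyond positive definiteness. For a smooth ring, let $K_-\le K_+$ be the eigenvalues of the lower $2\times2$ block of $\M^{-1}$. By \eqref{eq:comparison} and Lemma~\ref{lem:wide}, $K_-+K_+\le m(R)\le2K_-+2$. Together with \eqref{eq:lower}, this gives
\[
K_+-K_-\le2,\qquad K_-\ge c\,e^{-\pi/(2K_+)}.
\]
For instance, $\operatorname{diag}(1,1,1/4)$ is not the cell matrix of any smooth ring.
\end{enumerate}
\end{remark}

\subsection{Counting the hinges of a ring}
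Let $R$ be a smooth ring with potential $h$. We put
\[
\lambda\coloneqq|\nabla h|\ \text{ in }R,\qquad\lambda\coloneqq0\ \text{ outside }R,\qquad Z\coloneqq\{\tfrac13\le h\le\tfrac23\}.
\]
On the compact set $Z$, the quantity $1/\lambda$ plays the role of the local width of the ring. We say that an annulus $\{r_1<|y-z|<r_2\}$ with center $z\in R$ \emph{crosses} $R$ if every circle $\partial B_r(z)$ with $r_1<r<r_2$ meets both $V^0$ and $V^1$.

A hinge is surrounded by a long crossing annulus, and such an annulus costs Dirichlet energy. In the next proposition the cost is charged to an auxiliary function $g$. For one hole we shall take $g=\lambda$. For several holes, a larger $g$ is needed to reach the optimal exponent.

\begin{proposition}\label{prop:hinge}
Let $R$ be a smooth ring with $0\in V^1$ and $\diam V^1=1$. Let $\theta\in(0,1]$, $\gamma\in\{2/\pi,4/\pi\}$, and $L\ge0$. Let $g\in L^2(\R^2)$ satisfy $g\ge\theta\lambda$, and put $\Lambda\coloneqq\int g^2\ud y$. Assume that on every crossing annulus $U=\{r_1<|y-z|<r_2\}$ with $r_2\le1/2$ there is a measurable function $\varrho$ such that
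\begin{equation}\label{eq:cost}
0\le\varrho(y)\le\frac1{|y-z|},\qquad\int_U(2g\varrho-\varrho^2)\ud y\ge\gamma\log\frac{r_2}{r_1}-L.
\end{equation}
Then there are points $p_1,p_2\in Z$ and a constant $C_*=C_*(\theta,L)$ such that, for every affine $a$,
\begin{equation}\label{eq:hinge}
\M(a)\le C_*\begin{cases}
e^{2\Lambda/\gamma}\,(a(0)^2+|\nabla a|^2)&\text{in all cases,}\\
e^{\Lambda/\gamma}\,|\nabla a|^2&\text{if }a(p_1)=0,\\
e^{2\Lambda/(3\gamma)}\,|\nabla a|^2&\text{if }a(p_1)=a(p_2)=0.
\end{cases}
\end{equation}
Consequently $\mu_k\le C_*e^{2\Lambda/(k\gamma)}$ for $k=1,2,3$, and for every $b\in\R^2$,
\begin{equation}\label{eq:hingeK}
K_R(b)\ge C_*^{-1}e^{-\Lambda/\gamma}|b|^2,\qquad K_R(b)+K_R(\Pi b)\ge C_*^{-1}e^{-2\Lambda/(3\gamma)}|b|^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $p_1$ maximize $\lambda$ on $Z$, and let $p_2$ maximize $|y-p_1|\lambda(y)$ on $Z$. Define
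\[
d_1(y)\coloneqq1,\qquad d_2(y)\coloneqq|y-p_1|,\qquad d_3(y)\coloneqq\min\{|y-p_1|,|y-p_2|\}.
\]
Fix $k\in\{1,2,3\}$. For $t>0$ let $Z_t\coloneqq\{y\in Z:d_k(y)\lambda(y)\ge t\}$ and $\tau\coloneqq\theta t/800$. In Steps 1 and 2 we assume that $\tau>1$ and that $Z_t$ contains a point $z$.

\smallskip\noindent\emph{Step 1 (finding $k$ narrow places).}
Put $(y_1,\dots,y_k)\coloneqq(p_1,\dots,p_{k-1},z)$. If $k=1$, let $s_1\coloneqq1$. If $k\ge2$, let $s_j\coloneqq\min_{l\ne j}|y_j-y_l|$. We claim that
\begin{equation}\label{eq:narrow}
s_j\lambda(y_j)\ge t/2\qquad\text{for }j=1,\dots,k.
\end{equation}
For $j=k$ this holds because $s_k=d_k(z)$. For $k\ge2$, the choice of $p_1$ and $p_2$ gives
\[
\lambda(p_1)\ge\max\{\lambda(p_2),\lambda(z)\},\qquad|p_2-p_1|\lambda(p_2)\ge|z-p_1|\lambda(z)\ge t.
\]
This settles $j=1$. It remains to bound $|p_2-z|\lambda(p_2)$ when $k=3$. If $|p_2-z|\ge|p_2-p_1|/2$, this product is at least $t/2$. Otherwise $|z-p_1|\ge|p_2-p_1|/2$, so $\lambda(p_2)\ge\lambda(z)/2$, and the product is again at least $t/2$. This proves \eqref{eq:narrow}.

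\smallskip\noindent\emph{Step 2 (finding $k$ crossing annuli).}
By \eqref{eq:narrow} and Lemma~\ref{lem:near}, $\dist(y_j,V^1)\le200s_j/t\le s_j/4$. If $k\ge2$, the number $s\coloneqq\max_js_j$ is the distance between two of the $y_j$, so $s\le1+s/2$. Thus $s_j\le2$ in all cases, and $\lambda(y_j)\ge t/4\ge100$. Lemma~\ref{lem:near} now also gives $\dist(y_j,V^0)\le200s_j/t$.

Both $V^0$ and $V^1$ are connected and have diameter at least $1$. Hence the annuli
\[
U_j\coloneqq\Big\{\frac{200s_j}{\theta t}<|y-y_j|<\frac{s_j}4\Big\},\qquad j=1,\dots,k,
\]
cross $R$. They are disjoint, and the ratio of the radii of each is $\tau$. Define $\varrho$ by \eqref{eq:cost} on each $U_j$, and by zero elsewhere. Then
\begin{equation}\label{eq:deficit}
\int(g-\varrho)^2\ud y\le\Lambda+3L-k\gamma\log\tau.
\end{equation}
On $U_j$ we have $d_k\le5s_j/4$. So on $U_j\cap Z_t$ we have $g\ge4\theta t/(5s_j)$, while $\varrho\le\theta t/(200s_j)$. It follows that $\varrho\le g/2$ on all of $Z_t$.

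\smallskip\noindent\emph{Step 3 (integration over $t$).}
Let $t_*\coloneqq800\,\theta^{-1}e^{(\Lambda+3L)/(k\gamma)}$. The right-hand side of \eqref{eq:deficit} equals $k\gamma\log(t_*/t)$, so Step 2 gives
\[
\theta^2\int_{Z_t}\lambda^2\ud y\le\int_{Z_t}g^2\ud y\le4k\gamma\max\Big\{0,\log\frac{t_*}t\Big\}.
\]
This inequality is trivially true if $Z_t$ is empty or $\tau\le1$. It therefore holds for all $t>0$, and
\begin{equation}\label{eq:moment}
\int_Zd_k^2\lambda^4\ud y=\int_0^\infty2t\int_{Z_t}\lambda^2\ud y\ud t\le\frac{2k\gamma}{\theta^2}\,t_*^2\le C(\theta,L)\,e^{2\Lambda/(k\gamma)}.
\end{equation}

\smallskip\noindent\emph{Step 4 (the Airy potential).}
Fix a smooth $\chi$ that vanishes on $(-\infty,1/3]$ and equals $1$ on $[2/3,\infty)$. The function $v\coloneqq a\chi(h)$ belongs to $\A(R)$. Since $h$ is harmonic in $R$, we have $\Delta v=2\chi'(h)\langle\nabla a,\nabla h\rangle+a\chi''(h)\lambda^2$. Hence
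\[
\M(a)\le C|\nabla a|^2\int\lambda^2\ud y+C\int_Za^2\lambda^4\ud y.
\]
Here $\int\lambda^2\ud y\le\Lambda/\theta^2\le C(\theta)e^{2\Lambda/(k\gamma)}$. In the second and third cases of \eqref{eq:hinge} we have $|a|\le|\nabla a|d_k$, with $k=2$ and $k=3$ respectively. In the first case, Lemma~\ref{lem:near} gives $|a|\lambda\le(|a(0)|+|\nabla a|)\lambda+100|\nabla a|$ on $Z$. Thus \eqref{eq:moment} yields \eqref{eq:hinge}.

The $k$-th line of \eqref{eq:hinge} holds on a subspace of codimension at most $k-1$, so the min-max principle bounds $\mu_k$. For the first inequality in \eqref{eq:hingeK}, use \eqref{eq:dual} with $a(y)=\langle\Pi b,y-p_1\rangle$. For the second, take $a$ with $|\nabla a|=1$ and $a(p_1)=a(p_2)=0$, and add the inequalities \eqref{eq:dual} for $b$ and $\Pi b$.
\end{proof}

To verify \eqref{eq:cost} we use the following observation. Let $u$ be Lipschitz. For almost every $r$ such that $u$ takes both values $0$ and $1$ on $\partial B_r(z)$, we have $\int_{\partial B_r(z)}|\nabla u|\ud\Huno\ge2$, and therefore
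\begin{equation}\label{eq:circle}
\int_{\partial B_r(z)}\Big(\frac{2|\nabla u|}{\pi r}-\frac1{\pi^2r^2}\Big)\ud\Huno\ge\frac2{\pi r}.
\end{equation}

\begin{proposition}\label{prop:one}
Theorem~\ref{thm:ring}(I) holds. Moreover, let $F_k(m)\coloneqq(1+2m)e^{-\pi/(km)}$. Then every smooth ring of modulus $m$ satisfies
\begin{equation}\label{eq:F}
K_R(b)\ge cF_2(m)|b|^2,\qquad K_R(b)+K_R(\Pi b)\ge cF_3(m)|b|^2.
\end{equation}
\end{proposition}
\begin{proof}
Normalize the ring and take $g=\lambda$ and $\theta=1$, so that $\Lambda=\kappa=1/m$. Write $r=|y-z|$. By \eqref{eq:circle} with $u=h$, condition \eqref{eq:cost} holds with $\varrho=1/(\pi r)$, $\gamma=2/\pi$, and $L=0$. Proposition~\ref{prop:hinge} gives $\mu_k\le Ce^{\pi\kappa/k}$, and also \eqref{eq:F} for $m\le4$. For $m\ge4$, \eqref{eq:F} follows from Lemma~\ref{lem:wide}.

Now let $V^1$ be a disk of radius $1/2$. For a crossing annulus we have $d\coloneqq\dist(z,V^1)\le r_1$. Measure the angle $\vartheta$ at $z$ from the direction of the center of the disk. By the law of cosines, a point of $\partial B_r(z)$ lies in $V^1$ whenever $\cos\vartheta\ge d/r+r$. So $\partial B_r(z)\setminus V^1$ has length at most $\pi r(1+d/r+r)$. Take $\varrho=2/(\pi r)$ outside $V^1$ and $\varrho=0$ on $V^1$. Then
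\[
\int_U(2\lambda\varrho-\varrho^2)\ud y\ge\frac4\pi\int_{r_1}^{r_2}\Big(1-\frac dr-r\Big)\frac{\ud r}r\ge\frac4\pi\log\frac{r_2}{r_1}-2.
\]
Proposition~\ref{prop:hinge} with $\gamma=4/\pi$ and $L=2$ gives $\mu_k\le Ce^{\pi\kappa/(2k)}$.
\end{proof}

\subsection{Lower bounds for several holes}
Throughout this subsection $D$ is smooth and $\langle b,e\rangle=\beta$, so that $|b_I|\ge|\beta_I|$. We write $S=S_D(\beta)$.

\begin{proposition}\label{prop:single}
If $\beta=(1,0,\dots,0)$, then \eqref{eq:lower} holds with $T=N$ and with $c\,(N+S)$ in place of $c_\beta$.
\end{proposition}
\begin{proof}
Here all $P_j$ equal $1$, so $T=N$. Set $F_k(0)\coloneqq0$. For $k=2,3$ the function $F_k$ is increasing. It is also convex, because $\alpha\coloneqq\pi/k>1$ and
\[
F_k''(m)=e^{-\alpha/m}\big(\alpha^2m^{-4}+2\alpha(\alpha-1)m^{-3}\big).
\]
Lemma~\ref{lem:rings} gives at most $N$ disjoint rings with $\beta_I=1$, whose moduli add up to at least $(1-\eta)S$. Complete the list of moduli with zeros to length $N$. Then \eqref{eq:super}, \eqref{eq:F}, and Jensen's inequality give $K_D(b)\ge cNF_2((1-\eta)S/N)$. They give the same bound with $F_3$ for $K_D(b)+K_D(\Pi b)$. Let $\eta\to0$.
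\end{proof}

For general $\beta$ this argument loses a factor in the exponent, because several rings may pass through the same hinge. We therefore use one ring only, and charge its hinges to a whole band of levels of $w$.

\begin{proposition}\label{prop:general}
For every $\beta\ne0$, the bounds \eqref{eq:lower} hold with $c_\beta=c(N)\min\{\beta_I^2:\beta_I\ne0\}$, where $c(N)>0$ depends only on $N$.
\end{proposition}
\begin{proof}
We use the notation of Section~\ref{sec:levels}.

\smallskip\noindent\emph{Step 1 (choice of a band).}
Order the indices $0,\dots,N$ so that $c^{i_0}\ge\dots\ge c^{i_N}$, and put $\Delta_j\coloneqq c^{i_{j-1}}-c^{i_j}$. If $\Delta_j>0$ and $t\in(c^{i_j},c^{i_{j-1}})$ is regular, the divergence theorem gives
\[
0<\int_{\{w=t\}}|\nabla w|\ud\Huno=\beta^{i_0}+\dots+\beta^{i_{j-1}}\eqqcolon f_j\le P_j.
\]
By the coarea formula, $S=\sum f_j\Delta_j\le T\max(\Delta_j/f_j)$, where $j$ runs over the indices with $\Delta_j>0$. Fix a maximizing $j$ and let $u$ be the truncation of $(w-c^{i_j})/\Delta_j$ to $[0,1]$. Then
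\begin{equation}\label{eq:band}
\Lambda\coloneqq\int|\nabla u|^2\ud y=\frac{f_j}{\Delta_j}\le\frac TS.
\end{equation}

The function $u$ is harmonic where $0<u<1$. Every component of $\{u=1\}$ contains one of the $V^i$. Otherwise it would be a compact subset of $D$, with a neighborhood compactly contained in $D$ on whose boundary $w<c^{i_{j-1}}$, contradicting the maximum principle. The same holds for $\{u=0\}$. So each of these two sets has at most $N$ components.

\smallskip\noindent\emph{Step 2 (choice of a ring).}
At most $2N-1$ sets $J_I$ cover almost all of $(c^{i_j},c^{i_{j-1}})$. By Lemma~\ref{lem:rings}, there is thus a smooth ring $R\subset D$ of some type $I$, bounded by curves $\Gamma$ and $\Gamma'$ on which $u$ takes constant values $t$ and $t'$, with
\[
0<t<t'<1,\qquad t'-t\ge\theta\coloneqq\frac1{2N}.
\]
On $R$ we have $|\nabla u|=(t'-t)\lambda$. Hence $g\coloneqq|\nabla u|\ge\theta\lambda$. After translating and dilating the whole configuration, $R$ is normalized as in Proposition~\ref{prop:hinge}.

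\smallskip\noindent\emph{Step 3 (cost of a crossing annulus).}
Let $\{r_1<|y-z|<r_2\}$ cross $R$. Each of its circles meets both $\Gamma$ and $\Gamma'$. By Step 1, the radii $r\in(r_1,r_2)$ for which $\partial B_r(z)$ misses $\{u=1\}$ form at most $N+1$ open intervals.

Let $(\rho_1,\rho_2)$ be one of them. In the corresponding annulus $u$ is nonnegative and harmonic where positive, so it is subharmonic. The function $u-t$ is at most $1$ and vanishes on $\Gamma$. It is at least $\theta$ at a point of $\Gamma'$ on the circle of radius $\sqrt{\rho_1\rho_2}$. Lemma~\ref{lem:annulus} gives
\[
\rho_2/\rho_1\le\big(16/(\pi\theta)\big)^4\le(11N)^4.
\]
The same argument, applied to $t'-u$, treats the circles that miss $\{u=0\}$.

Thus $u$ takes both values $0$ and $1$ on $\partial B_r(z)$, except for a set of radii whose measure with respect to $\mathrm dr/r$ is at most $L\coloneqq8(N+1)\log(11N)$. Let $\varrho=0$ on the exceptional circles and $\varrho=1/(\pi r)$ on the others. By \eqref{eq:circle}, condition \eqref{eq:cost} holds with $\gamma=2/\pi$ and this $L$.

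Both $\theta$ and $L$ depend only on $N$. The conclusion now follows from \eqref{eq:super}, \eqref{eq:hingeK}, \eqref{eq:band}, and $|b_I|\ge|\beta_I|>0$.
\end{proof}

\subsection{Comparison up to an additive error}
\begin{proposition}\label{prop:comparison}
The inequalities \eqref{eq:comparison} hold for every smooth body.
\end{proposition}
\begin{proof}
Let $v,\tilde v\in\A(D)$. The field $X\coloneqq\nabla v-\Pi\nabla\tilde v$ has both components in $\A_0(D)$. Let $X^i$ be its value on $V^i$. Since $\Pi^2=-\mathrm{Id}$,
\[
\langle X^i,\Pi b^i\rangle=\langle\nabla a^i,\Pi b^i\rangle+\langle\nabla\tilde a^i,\Pi(\Pi b^i)\rangle.
\]
Moreover,
\[
\int|\nabla X|^2\ud x=\int\big[(\operatorname{div}X)^2+(\operatorname{curl}X)^2\big]\ud x=\int\big[(\Delta v)^2+(\Delta\tilde v)^2\big]\ud x.
\]
Use the two components of $X$ in \eqref{eq:S}, with strengths $b_2$ and $-b_1$, and take the supremum over $v$ and $\tilde v$. This proves the first inequality.

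Put $\omega\coloneqq(2N-1)\|b\|^2$. Let $\beta$ be one of $b_1$, $b_2$, $(b_1\pm b_2)/\sqrt2$, so that $\|\beta\|\le\|b\|$. Lemmas~\ref{lem:rings} and~\ref{lem:wide} and \eqref{eq:super} give $K_D(\beta e)\ge\frac12S_D(\beta)-\omega$ for every unit vector $e$. Applying this also to $\Pi e$ and using the first inequality, we obtain
\begin{equation}\label{eq:parallel}
\big|K_D(\beta e)-\tfrac12S_D(\beta)\big|\le\omega.
\end{equation}
Now consider the quadratic forms
\[
Q_+\coloneqq S_D-K_D-K_D\circ\Pi,\qquad Q_-\coloneqq K_D-K_D\circ\Pi.
\]
Since $Q_+\ge0$, \eqref{eq:parallel} gives $Q_+(b)\le2Q_+(b_1e_1)+2Q_+(b_2e_2)\le8\omega$, where $e_1,e_2$ is the standard basis.

Identify $b$ with $b_1+\mathrm ib_2\in\mathbb C^N$. The form $Q_-$ changes sign under multiplication by $\mathrm i$, so it is the real part of a complex quadratic form $q$. Varying $e$ in \eqref{eq:parallel} gives $|q(\beta)|\le2\omega$ for the four choices of $\beta$. By the identity
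\[
q(b)=q(b_1)-q(b_2)+\mathrm i\,q\Big(\frac{b_1+b_2}{\sqrt2}\Big)-\mathrm i\,q\Big(\frac{b_1-b_2}{\sqrt2}\Big),
\]
we get $|Q_-(b)|\le8\omega$. Since $2K_D-S_D=Q_--Q_+$, the second inequality follows.
\end{proof}

\subsection{Bodies with hinges}
\begin{proposition}\label{prop:examples}
Theorem~\ref{thm:main}(II) and Theorem~\ref{thm:ring}(II) hold.
\end{proposition}
\begin{proof}
We first construct bodies with slits, and smooth them in the last step.

\smallskip\noindent\emph{Step 1 (rings with $k$ hinges).}
Let $z_1=(2,0)$, $z_2=(-2,0)$, $z_3=(0,2)$, and $0<\delta<1/8$. For $k\in\{1,2,3\}$ define
\[
R\coloneqq\{1<|x|<3\}\setminus\bigcup_{l=1}^k\{sz_l:s>0,\ |sz_l-z_l|\ge\delta\},\qquad R^\circ\coloneqq R\cap\{|x|>2\}.
\]
Both sets are rings, and the hole of $R^\circ$ is a disk. Let $\alpha=\pi$ for $R$ and $\alpha=\pi/2$ for $R^\circ$.

In $B_{1/2}(z_l)$ take polar coordinates $(r,\vartheta)$ centered at $z_l$, with $\vartheta\in[-\pi,\pi]$ measured from the outward ray. There the function
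\[
1-\min\{1,r/\delta\}\max\{0,1-|\vartheta|/\alpha\}
\]
equals $0$ on $V^0$ and $1$ on $V^1$, and its Dirichlet integral is at most $\frac2\alpha\log\frac1\delta+C$. Outside the $k$ disks, neither the geometry nor the boundary values depend on $\delta$, so we can use a fixed Lipschitz extension. After truncation and mollification we find that the capacity satisfies
\[
\kappa<\frac{2k}\alpha\log\frac1\delta+C_0
\]
for an absolute constant $C_0$. If $m_0$ is small and $m\le m_0$, we can choose $\delta<1/8$ so that the right-hand side equals $1/m$. Then
\begin{equation}\label{eq:delta}
\kappa<1/m,\qquad\delta^2\le Ce^{-\alpha/(km)}.
\end{equation}

\smallskip\noindent\emph{Step 2 (a hinge transmits little moment).}
Let $n$ be a unit vector. Suppose that a smooth function $v$ agrees with affine functions $a^\pm$ at the points $z\pm\delta n$ and $z\pm2\delta n$. Then
\[
a^+(z)-a^-(z)=2v(z+\delta n)-v(z+2\delta n)-2v(z-\delta n)+v(z-2\delta n).
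\]
The right-hand side is a continuous functional on $H^2(B_{3\delta}(z))$ that vanishes on affine functions. The Poincar\'e inequality and scaling give
\begin{equation}\label{eq:jump}
|a^+(z)-a^-(z)|\le C\delta\|\nabla^2v\|_{L^2(B_{3\delta}(z))}.
\end{equation}
For both $R$ and $R^\circ$ it follows that
\[
\M(a)\ge c\,\delta^{-2}\sum_{l=1}^ka(z_l)^2.
\]
The sum is a fixed form of rank $k$, so $\mu_k\ge c\delta^{-2}\ge ce^{\alpha/(km)}$. With $m=1/\bar\kappa$, these are the bounds of Theorem~\ref{thm:ring}(II), up to smoothing and normalization.

\smallskip\noindent\emph{Step 3 (a chain of rings).}
Let $k\in\{2,3\}$, and rotate the coordinates so that $\Pi e=(1,0)$. Order the indices $0,\dots,N$ so that $\beta^{i_0}\ge\dots\ge\beta^{i_N}$, and let $j_0$ be the position for which $i_{j_0}=0$. Define
\[
R_j\coloneqq4^jR\quad(1\le j\le j_0),\qquad R_j\coloneqq\xi+4^{N+1-j}R\quad(j_0<j\le N),
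\]
with $|\xi|$ so large that the two families lie in disjoint disks.

The complement of $\bigcup_jR_j$ has components $W_0,\dots,W_N$, where $R_j$ lies between $W_{j-1}$ and $W_j$, and $W_{j_0}$ is unbounded. For $0<j<N$, join $R_j$ to $R_{j+1}$ by one thin corridor through $W_j$ that avoids the slits. The rest of $W_j$ stays connected. We obtain a body $D$ with $N$ holes, and we label by $V^{i_j}$ what remains of $W_j$. The total strength enclosed by $R_j$ is $\pm P_j$. So \eqref{eq:super} and \eqref{eq:delta} give $S_D(\beta)>mT$.

Let $v\in\A(D)$. Applying \eqref{eq:jump} at the copies of $z_1$ and $z_2$ in $R_j$ gives
\[
|\partial_{x_1}(a^{i_{j-1}}-a^{i_j})|\le C\delta\|\nabla^2v\|_{L^2(R_j)},
\]
since the dilation factor of $R_j$ cancels. Recall that $a^0=0$ and $\sum_{i=0}^N\beta^i=0$. Summation by parts and the Cauchy--Schwarz inequality yield
\[
\Big|\sum_{i=1}^N\beta^i\partial_{x_1}a^i\Big|=\Big|\sum_{j=1}^NP_j\,\partial_{x_1}(a^{i_{j-1}}-a^{i_j})\Big|\le C\delta\sqrt T\,\|\nabla^2v\|_{L^2(\R^2)}.
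\]
Hence $K_D(\beta e)\le CT\delta^2\le CTe^{-\pi/(km)}$. If $k=3$, the hinge at $z_3$ gives the same estimate for $\partial_{x_2}$, and so the same bound for $K_D(\beta\Pi e)$.

\smallskip\noindent\emph{Step 4 (smoothing).}
Exhaust the body by smooth bodies $D'$ with the same number of holes, each new hole containing the corresponding old one. For $R^\circ$, keep the disk and move only the outer boundary. We have $\A(D')\subset\A(D)$, so $K$ can only decrease and $\M$ can only increase. Each element of $\A_0(D)$ eventually belongs to $\A_0(D')$, so $S_{D'}\to S_D$. The strict inequalities for $\kappa$ and $S_D(\beta)$ therefore persist. Finally, the holes of the smoothed rings contain the origin and have diameter between $2$ and $6$. Normalizing them changes $\mu_k$ only by a bounded factor.
\end{proof}

\section{Conclusions}
We have made the positivity of the cell matrix of \cite{CFM} quantitative, uniformly over smooth bodies with a given number of holes. When the screw energy is large compared with $N\|b\|^2$, it determines the edge energy to leading order. When it is small, the edge energy can be exponentially smaller. For parallel Burgers vectors the extreme rate is given by \eqref{eq:intro}, and it is attained by chains of hinged rings.

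Some cases remain open. Our lower bounds hold for nonparallel Burgers vectors and for several circular cores, but we have not shown that they are optimal there. The prefactor is determined up to absolute constants only for a single dislocation. Disclinations are treated only for one hole.

\appendix
\section{Auxiliary estimates}
We use the following form of Beurling's projection theorem \cite[Chapter III, Section 9]{GM}. Let $\Gamma$ be a closed connected set that meets both $\overline B_d(y)$ and the complement of $B_r(y)$. Then the harmonic measure of $\partial B_r(y)$ in $B_r(y)\setminus\Gamma$, seen from $y\notin\Gamma$, is at most
\begin{equation}\label{eq:beurling}
\frac4\pi\sqrt{d/r}.
\end{equation}

\begin{lemma}\label{lem:near}
Let $R$ be a smooth ring with $\diam V^1=1$, and let $y\in Z$. Then $\lambda(y)\dist(y,V^1)\le100$. If $\lambda(y)\ge100$, then also $\lambda(y)\dist(y,V^0)\le100$.
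\end{lemma}
\begin{proof}
Let $d\coloneqq\dist(y,\partial R)$. The interior gradient estimate gives $\lambda(y)d\le2$.

Suppose first that $d=\dist(y,V^0)$. If $V^1$ missed $\overline B_{25d}(y)$, then \eqref{eq:beurling} would give $h(y)\le4/(5\pi)<1/3$. So both distances are at most $25d$, and both claims hold.

Suppose now that $d=\dist(y,V^1)$. The first claim is clear. If $\lambda(y)\ge100$, then $25d\le1/2$, so $V^1$ is not contained in $B_{25d}(y)$. The same argument, applied to $1-h$, shows that $V^0$ meets $\overline B_{25d}(y)$.
\end{proof}

\begin{lemma}\label{lem:annulus}
Let $f\le1$ be subharmonic in $U=\{\rho_1<|x|<\rho_2\}$ and continuous on $\overline U$. Let $\Gamma\subset\R^2\setminus\{0\}$ be a compact connected set that meets both boundary circles, and suppose that $f\le0$ on $\Gamma\cap\overline U$. Then $f(y)\le\frac{16}\pi(\rho_1/\rho_2)^{1/4}$ whenever $|y|=\sqrt{\rho_1\rho_2}$.
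\end{lemma}
\begin{proof}
We may assume that $\rho_2>16\rho_1$ and $y\notin\Gamma$. By the maximum principle, $f(y)$ is at most the sum of the harmonic measures of the two circles in $U\setminus\Gamma$, seen from $y$. We have $\dist(y,\Gamma)\le2|y|$ and $B_{\rho_2/2}(y)\subset B_{\rho_2}(0)$. By domain monotonicity and \eqref{eq:beurling}, the outer circle has measure at most
\[
\frac4\pi\sqrt{4|y|/\rho_2}=\frac8\pi(\rho_1/\rho_2)^{1/4}.
\]
Inversion in the circle $|x|=|y|$ gives the same bound for the inner circle.
\end{proof}

The last lemma uses Teichm\"uller's modulus theorem \cite[Chapter 4]{Ahlfors}. If a ring of modulus $m$ separates $\{0,x'\}$ from $\{x'',\infty\}$, then $e^{2\pi m}\le16(1+|x''|/|x'|)$.

\begin{lemma}\label{lem:wide}
Every smooth ring of modulus $m$ satisfies $K_R(b)\ge(m/2-1)|b|^2$.
\end{lemma}
\begin{proof}
We may assume that $m\ge2$, $|b|=1$, and $0\in V^1$. Put $r\coloneqq\max_{V^1}|x|$ and $\rho\coloneqq\min_{V^0}|x|$. Teichm\"uller's theorem gives $\ell\coloneqq\log(\rho/r)\ge2\pi m-\log32>4$.

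Choose $\zeta\in C_c^\infty(0,\ell)$ with $0\le\zeta\le1$, $|\zeta'|\le2$, and $\zeta=1$ on $[1,\ell-1]$. Let $J\coloneqq\int_0^\ell\zeta\ud s\ge\ell-2$ and $\psi(s)\coloneqq J^{-1}\int_s^\infty\zeta(s')\ud s'$. The function $v(x)\coloneqq\langle\Pi b,x\rangle\,\psi(\log(|x|/r))$ belongs to $\A(R)$, and
\[
\int(\Delta v)^2\ud x=\pi\int_0^\ell(\psi''+2\psi')^2\ud s=\pi\int_0^\ell\big[(\psi'')^2+4(\psi')^2\big]\ud s\le\pi\Big(\frac8{J^2}+\frac4J\Big)\le\frac{4\pi}{J-2}.
\]
By \eqref{eq:dual}, $K_R(b)\ge(\ell-4)/(4\pi)\ge m/2-1$.
\end{proof}

\end{document}
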